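\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof That ADMM Has No Uniform $O(K^{-1})$\\ KKT Residual Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sun, Yuan, Zhang, and Zhao recently proved that, after $K$ steps of
classical ADMM, the Karush--Kuhn--Tucker (KKT) residual can be of order
$K^{-1/2}$ at the last iterate and at the ergodic average simultaneously.
We give a short proof of their theorem, with larger constants and for every
horizon $K\geq4$. We modify their instance so that the multiplier vanishes
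in the coordinate responsible for the ergodic bound. That bound then comes
from summing an arithmetic progression, and the last-iterate bound comes
from Pythagoras' theorem. The ergodic argument also covers every penalty
parameter and step-length, and it yields one fixed scalar problem whose
ergodic KKT residual is not $O(K^{-\alpha})$ for any $\alpha>1/2$.
\end{abstract}

\section{Introduction}

Let $f$ and $g$ be proper closed convex functions on finite-dimensional
Euclidean spaces, and let $B_1$ and $B_2$ be linear maps from these spaces
to a third one, which contains a given vector $c$. The problem
\begin{equation}
\label{eq:model}
    \min_{y,z}\left\{f(y)+g(z)\;\middle|\;B_1y+B_2z=c\right\}
\end{equation}
has, for each penalty parameter $\sigma>0$, the augmented Lagrangian
\[
    \mathcal L_\sigma(y,z;x):=f(y)+g(z)+\langle x,B_1y+B_2z-c\rangle
    +\frac\sigma2\norm{B_1y+B_2z-c}^2.
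\]
A triple $w=(y,z,x)$ is a Karush--Kuhn--Tucker (KKT) point if
$-B_1^*x\in\partial f(y)$, $-B_2^*x\in\partial g(z)$, and $B_1y+B_2z=c$.
These points are the zeros of the KKT residual
\begin{equation}
\label{eq:residual}
    \mathcal R(w):=
    \begin{pmatrix}
        y-\prox_f(y-B_1^*x)\\
        z-\prox_g(z-B_2^*x)\\
        c-B_1y-B_2z
    \end{pmatrix},
\end{equation}
where $\prox_h(v)$ is the minimizer of $h(\cdot)+\frac12\norm{\cdot-v}^2$.
We write the alternating direction method of multipliers (ADMM)
\cite{GlowinskiMarroco,GabayMercier} with step-length $\tau>0$ in the cyclic
order used in \cite[Algorithm~1]{CSYZZ}:
\begin{equation}
\label{eq:admm}
\left\{
\begin{aligned}
    z^{k+1}&=\operatorname*{argmin}_z\mathcal L_\sigma(y^k,z;x^k),\\
    x^{k+1}&=x^k+\tau\sigma(B_1y^k+B_2z^{k+1}-c),\\
    y^{k+1}&=\operatorname*{argmin}_y\mathcal L_\sigma(y,z^{k+1};x^{k+1}).
\end{aligned}
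\right.
\end{equation}
After $K$ steps one may return either the last iterate $w^K=(y^K,z^K,x^K)$
or the equal-weight ergodic average $w_a^K:=K^{-1}\sum_{k=1}^Kw^k$.

For $\tau=1$, several measures of error decay like $K^{-1}$ under averaging.
Monteiro and Svaiter \cite{MonteiroSvaiter} proved this for KKT conditions
relaxed by $\varepsilon$-subdifferentials, and Davis and Yin \cite{DavisYin}
proved it for the objective error and the constraint violation. For the exact
KKT conditions, Cui, Li, Sun, and Toh \cite{Cui} obtained the slower rate
$o(K^{-1/2})$ at the best iterate.

Chen, Sun, Yuan, Zhang, and Zhao \cite[Theorem~1]{CSYZZ} showed that neither
output has a uniform $O(K^{-1})$ rate for \eqref{eq:residual}. For each
$K=q^2$ with $q\geq16$ an integer, they proved that there is a consensus
instance of \eqref{eq:model} in $\mathbb R^2\times\mathbb R$ on which ADMM
with $\sigma=\tau=1$ satisfies
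\begin{equation}
\label{eq:known}
    \norm{\mathcal R(w^K)}\geq\frac{R_0}{4\sqrt{2K}},
    \qquad
    \norm{\mathcal R(w_a^K)}\geq\frac{R_0}{8\sqrt{2K}},
\end{equation}
where $R_0=1$ is the distance from $w^0$ to the unique KKT point. Their
instance is a product. Two nearly parallel lines slow down the last iterate,
and a smoothed absolute value with slope of order $K^{-1/2}$, placed in $g$,
slows down the average. Most of their proof concerns this scalar factor,
where the averaged iterate, the averaged multiplier, and an implicitly
defined proximal point must be estimated against one another.

This note gives a proof of \eqref{eq:known} that needs none of these
estimates. The main change is to move the scalar term from $g$ to $f$. The
scalar multiplier is then identically zero, and ADMM acts on that coordinate
as the proximal point method. With the smoothing removed as well, the
iterates and the relevant entry of the residual can be written down exactly.

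We keep the product structure, the scale of the slope, and the initial point
of \cite{CSYZZ}, and the other ingredients also have precedents. The
Douglas--Rachford iteration for two lines was analyzed by Bauschke et
al.~\cite[Section~5]{Bauschke}. Our choice of angle and the resulting value
\eqref{eq:last} appear, for that iteration, in Abbaszadehpeivasti and Zamani
\cite[Theorem~2]{AZ}; Gu and Yang \cite{GuYang} had found the same worst-case
value for the proximal point method. Multiples of the absolute value serve as
tight examples for objective errors in \cite[Section~7.2]{DavisYin} and
\cite[Section~4.1]{THG}, and an arithmetic progression occurs in the linear
programming example for linearized ADMM in \cite[Section~3.2]{CSYZZ}. The
proofs below do not rely on any of these results.

Section~\ref{sec:main} describes the instance and proves the lower bounds.
Section~\ref{sec:extensions}, which is not needed for \eqref{eq:known},
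extends the ergodic bound in two directions. Section~\ref{sec:conclusion}
concludes.

\section{A lower bound for the KKT residual}
\label{sec:main}

\subsection{A polyhedral instance}

Given an integer $K\geq4$, put
\[
    q:=\lceil\sqrt K\,\rceil,\qquad
    A_0:=\frac1{\sqrt2},\qquad
    \mu:=\frac{A_0}{q+1},
\]
so that $\sqrt K\leq q<q+1\leq2\sqrt K\leq K$. Let $U$ and $V$ be two lines
through the origin of $\mathbb R^2$ whose angle $\theta$ satisfies
$\sin^2\theta=1/K$, and let $\delta_U,\delta_V$ be their indicator functions.
Write points of $\mathcal H:=\mathbb R^2\times\mathbb R$ as
$y=(y_{\rm s},y_{\rm n})$. Our instance is
\begin{equation}
\label{eq:instance}
    \mathcal P_K:\quad
    \min_{y,z\in\mathcal H}\left\{f(y)+g(z)\;\middle|\;y-z=0\right\},
    \qquad
    f(y):=\delta_U(y_{\rm s})+\mu|y_{\rm n}|,\quad
    g(z):=\delta_V(z_{\rm s}).
\end{equation}
Its only primal solution is $y=z=0$. A multiplier must satisfy
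$x_{\rm s}\in U^\perp\cap V^\perp=\{0\}$ and, since $g$ does not depend on
$z_{\rm n}$, also $x_{\rm n}=0$. Thus $w^\star=0$ is the only KKT point.

\subsection{The ADMM iteration}

Take $\sigma=\tau=1$. Since $B_1=I$, $B_2=-I$, and $c=0$, the iteration
\eqref{eq:admm} reads
\begin{equation}
\label{eq:iteration}
    z^{k+1}=\prox_g(y^k+x^k),\qquad
    x^{k+1}=y^k+x^k-z^{k+1},\qquad
    y^{k+1}=\prox_f(z^{k+1}-x^{k+1}).
\end{equation}
Both proximal mappings act separately on the two factors of $\mathcal H$. We
start from
\begin{equation}
\label{eq:start}
    x_{\rm s}^0=(A_0,0),\qquad y_{\rm n}^0=A_0,\qquad
    \text{all other entries of $w^0$ equal to zero},
\end{equation}
so that $R_0:=\norm{w^0-w^\star}=\sqrt2A_0=1$.

\subsection{The complexity lower bound}

\begin{theorem}
\label{thm:main}
For every integer $K\geq4$, the iterates
\eqref{eq:iteration}--\eqref{eq:start} on $\mathcal P_K$ satisfy
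\[
    \norm{\mathcal R(w^K)}\geq\frac{R_0}{2\sqrt{2K}},
    \qquad
    \norm{\mathcal R(w_a^K)}\geq\frac{R_0}{2\sqrt{2K}}.
\]
In particular, \eqref{eq:known} holds, and neither residual is bounded by
$CR_0/K$ with a constant $C$ common to all the problems $\mathcal P_K$.
\end{theorem}

\begin{proof}
Both right-hand sides equal $A_0/(2\sqrt K)$.

\paragraph{Last iterate.}
We work in $\mathbb R^2$ and omit the subscript ${\rm s}$. Let $P$ and $Q$ be
the orthogonal projections onto $U$ and $U^\perp$, and put $p^k:=y^k+x^k$.
For $k\geq1$, \eqref{eq:iteration} splits $p^{k-1}$ into its orthogonal parts
$z^k\in V$ and $x^k\in V^\perp$, and sets $y^k=P(z^k-x^k)$. Hence
\[
    p^k=Pz^k+Qx^k,\qquad z^k-y^k=Qz^k+Px^k.
\]
The angle between $V$ and $U$, and between $V^\perp$ and $U^\perp$, is
$\theta$. Pythagoras' theorem therefore gives
$\norm{p^k}^2=\cos^2\theta\,\norm{p^{k-1}}^2$ and
$\norm{z^k-y^k}^2=\sin^2\theta\,\norm{p^{k-1}}^2$. By the third block of
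\eqref{eq:residual},
\begin{equation}
\label{eq:last}
    \norm{\mathcal R(w^K)}^2\geq\norm{z^K-y^K}^2
    =\frac{A_0^2}{K}\left(1-\frac1K\right)^{K-1}
    \geq\frac{A_0^2}{eK}\geq\frac{A_0^2}{4K}.
\end{equation}

\paragraph{Ergodic average.}
We work in $\mathbb R$ and omit the subscript ${\rm n}$. Here $\prox_g$ is
the identity, and $\prox_f(t)=\max\{t-\mu,0\}$ for $t\geq0$. By
\eqref{eq:iteration}, $x^k=0$ and $y^{k+1}=\prox_f(y^k)$ for all $k\geq0$.
Since $y^0=(q+1)\mu$, the iterates $y^1,\dots,y^K$ are
\[
    q\mu,\ (q-1)\mu,\ \dots,\ \mu,\ 0,\ \dots,\ 0,
\]
with mean $y_a^K=q(q+1)\mu/(2K)=A_0q/(2K)$. By the first block of
\eqref{eq:residual},
\[
    \norm{\mathcal R(w_a^K)}\geq y_a^K-\prox_f(y_a^K)
    =\min\{y_a^K,\mu\}
    =\min\left\{\frac{A_0q}{2K},\frac{A_0}{q+1}\right\}
    \geq\frac{A_0}{2\sqrt K}.
\]

A bound $CR_0/K$ for either output would now force $C\geq\sqrt{K/8}$ for all
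$K\geq4$, which is impossible.
\end{proof}

\begin{remark}[Comparison with the original proof]
The theorem of \cite{CSYZZ} asserts the existence of a hard instance. The
problem $\mathcal P_K$ is a different witness, with the same space,
constraint, algorithm, initial point, and KKT point. The ergodic argument of
\cite{CSYZZ} bounds an implicit recursion from below and the averaged
multiplier from above, which is where $q\geq16$ enters. It then estimates the
proximal point at the average in two stages and subtracts the multiplier
bound. Here there is no multiplier to subtract, and the rest is the identity
$t-\max\{t-\mu,0\}=\min\{t,\mu\}$. For the last iterate only lengths are
tracked, so the iteration matrix and the Taylor estimates for sine and cosine
are not needed.
\end{remark}

\section{Extensions of the ergodic bound}
\label{sec:extensions}

\subsection{Arbitrary penalty and step-length}

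The vanishing of the multiplier does not depend on $\sigma$ or $\tau$.
Consider the consensus problem on $\mathbb R$ with $g=0$, started at
$w^0=(1,0,0)$. In \eqref{eq:admm} we have $z^{k+1}=y^k+x^k/\sigma$, and so
$x^{k+1}=(1-\tau)x^k$. It follows that
\begin{equation}
\label{eq:ppa}
    x^k=0,\qquad y^{k+1}=\prox_{f/\sigma}(y^k),\qquad
    \norm{\mathcal R(w_a^K)}\geq\left|y_a^K-\prox_f(y_a^K)\right|.
\end{equation}
For $K\geq4$, take $f(y)=\sigma|y|/(q+1)$ with $q=\lceil\sqrt K\,\rceil$. The
same progression as before gives $y_a^K=q/(2K)$. Hence, for all
$\sigma,\tau>0$,
\[
    \norm{\mathcal R(w_a^K)}
    \geq\min\left\{\frac q{2K},\frac\sigma{q+1}\right\}
    \geq\frac{\min\{1,\sigma\}}{2\sqrt K}.
\]

\subsection{A horizon-independent instance}

The instances above, like those of \cite{CSYZZ}, change with $K$. Repeating
the construction on a sequence of scales gives one instance that is hard at
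infinitely many horizons.

\begin{proposition}
\label{prop:fixed}
Let $(\eta_K)$ be a positive sequence tending to zero. There is a
$1$-Lipschitz convex function $f:\mathbb R\to\mathbb R$, with unique
minimizer $0$, such that ADMM on the consensus problem with $g=0$,
$w^0=(1,0,0)$, $\sigma=1$, and any $\tau>0$ satisfies
\[
    \norm{\mathcal R(w_a^K)}\geq\frac{\eta_K}{\sqrt K}
    \qquad\text{for infinitely many }K.
\]
\end{proposition}

\begin{proof}
Set $\mu_0:=1$. Recursively choose integers $2\leq q_0<q_1<\cdots$ with
$\eta_{q_j^2}\leq\mu_j/3$, and put $\mu_{j+1}:=\mu_j/(2q_j+1)$. Let $f$ be
the even convex function with $f(0)=0$ that has slope $\mu_{j+1}$ on
$(\mu_{j+1},\mu_j)$ for each $j\geq0$ and slope $1$ on $(1,\infty)$.

Fix $j$ and let $K:=q_j^2\geq2q_j$. By \eqref{eq:ppa}, $y^k\geq0$ and
$y^{k-1}-y^k\in\partial f(y^k)$. Thus either $y^k\geq\mu_j$ or
$y^k\geq y^{k-1}-\mu_{j+1}$. Induction gives
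$y^k\geq\mu_j-k\mu_{j+1}=(2q_j+1-k)\mu_{j+1}$, and therefore
\[
    y_a^K\geq\frac{1+2+\dots+2q_j}{q_j^2}\,\mu_{j+1}\geq2\mu_{j+1}.
\]
Let $u:=\prox_f(y_a^K)$. If $u\leq\mu_{j+1}$, then $y_a^K-u\geq\mu_{j+1}$. If
$u>\mu_{j+1}$, the same inequality holds because $y_a^K-u\in\partial f(u)$.
By \eqref{eq:ppa},
\[
    \norm{\mathcal R(w_a^K)}\geq\mu_{j+1}\geq\frac{\mu_j}{3q_j}
    \geq\frac{\eta_K}{\sqrt K}.\qedhere
\]
\end{proof}

\begin{remark}[Scope]
With $\eta_K=1/\log(K+1)$, Proposition~\ref{prop:fixed} excludes an ergodic
rate $O(K^{-\alpha})$ for every $\alpha>1/2$, even if the constant may depend
on the problem. It concerns a subsequence of horizons and makes no claim
about the last iterate.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The lower bounds of \cite{CSYZZ} follow from two exact computations on a
polyhedral instance: a geometric progression for the last iterate and an
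arithmetic progression for the average. The second takes place in a
coordinate with zero multiplier. The failure of the $O(K^{-1})$ ergodic KKT
rate is thus already present when one averages the proximal point iterates of
an absolute value on the real line.

\end{document}
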